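# Proving Grokking, Neural Collapse, and Information Bottleneck Compression in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Long after a neural network fits its training set, its test accuracy can rise abruptly (grokking), its representations can concentrate within classes (neural collapse), and it can discard information unrelated to the label (information bottleneck compression). We prove that all three occur in one training run, and we determine when. We consider ReLU networks of any fixed depth with one polynomially wide layer and a two-layer linear head. All layers are trained with weight decay $\lambda$ from $\alpha$ times the He initialization, on $N$ samples from any distribution with separated classes and mild anti-concentration. The training set is fitted by time $1$. Up to a small error floor, the test error then follows an explicit exponential law, and for large $\alpha$ and almost all $N$ the test accuracy starts at chance level. Population collapse and compression set in at time $\lambda^{-1}\log\alpha$. The guarantees persist for all later times, after every layer has left the kernel regime, by means of a new Lyapunov function for weight decay. Finally, generalization precedes collapse by $\Theta(\lambda^{-1}\log N)$. In this setting the phenomena share a cause, but collapse does not produce grokking.

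## 1 Introduction

Training continues to change a network after the training loss has become small. In *grokking* (Power et al., 2022), test accuracy improves only after a long plateau. Liu et al. (2023) showed that a large initialization combined with weight decay produces this behavior even on MNIST. In the *information bottleneck* (IB) picture (Tishby et al., 2000; Shwartz-Ziv & Tishby, 2017), fitting is followed by a phase in which the representation loses information that the label does not need. In *neural collapse* (Papyan et al., 2020), the representations of each class contract to a point.

Sakamoto & Sato (2025) proposed that the third phenomenon explains the first two. They bounded both the test error and the superfluous information in terms of the population within-class variance, and gave a time by which the empirical variance is small. These are upper bounds, and their passage from sample to population involves a complexity term that is not shown to be small along training. It therefore remained open whether a deep network provably goes through these phases, and in what order. We answer both questions. Our contributions are the following.

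- First, we prove grokking from initialization to infinite time, for networks of any depth and a general class of distributions. We give matching upper and lower bounds on the test error (Theorem 3.3) and show that the plateau is at chance level (Theorem 3.4).
- Second, we prove that the same run exhibits neural collapse on the population, and an IB compression phase that ends near the optimum of the IB objective. Lower bounds show that neither happens early (Theorems 3.5 and 3.6).
- Third, we show that the network generalizes while its normalized representation is still almost unchanged (Corollary 3.7).
- Finally, we develop tools that carry a guarantee out of the kernel regime. The main one is that $\prod_\ell\big(\|W_\ell\|_F^2+2\mathcal L/(L\lambda)\big)$ never increases, for any bias-free ReLU network of depth $L$ with training loss $\mathcal L$ (Theorem 4.1).

**Notation.** We consider $K\ge2$ classes, an input $X$, and a label $Y\in[K]$ with class probabilities $\pi_j>0$. The one-hot label of $x$ is $y(x)$, and $x_1,\dots,x_N$ are i.i.d. training inputs. For a vector-valued function, $\|\cdot\|_{L^2}$, $\|\cdot\|_N$ and $\|\cdot\|_\infty$ are the population $L^2$ norm, the empirical $L^2$ norm, and the supremum norm on the input domain. We write $\mathbb E_N$ for the training average. For a matrix, $\|A\|$ is the operator norm, $A^+$ the pseudoinverse, and $\sigma_K(A)$ the $K$-th singular value. The ReLU is denoted by $\sigma$.

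## 2 Related Work

**Grokking.** Lyu et al. (2024) proved a transition at time $\lambda^{-1}\log\alpha$ from a kernel predictor to a KKT point of a norm-minimization problem. They assume zero initial output, and a KKT point need not generalize. Kumar et al. (2024), Boursier et al. (2025) and Pracher et al. (2026) also study the slow phase after fitting. Xu et al. (2024) and Mohamadi et al. (2024) treat XOR data and modular addition with two-layer networks. Wang et al. (2026) give sufficient conditions on the trajectory for delayed generalization.

The closest result is due to Xu et al. (2026), who proved end-to-end grokking for ridge regression and tested nonlinear networks experimentally. Our plateau has the same mechanism as theirs: the part of the initialization that the sample does not see decays slowly. The effect of the initial function on kernel training (Lee et al., 2019; Zhang et al., 2020) and the decay of the kernel under weight decay (Lewkowycz & Gur-Ari, 2020) are also known. In a deep network, however, weight decay eventually ends the kernel regime, and one must show that generalization survives. We know of no earlier proof of both the delay and lasting generalization for deep networks on general distributions.

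**Information Bottleneck.** Saxe et al. (2018) argued that compression is neither universal nor necessary for generalization. Goldfeld et al. (2019) related it to clustering in noisy networks. We use the noisy representation of Sakamoto & Sato (2025) and their upper bound on superfluous information. We add lower bounds and control both along training.

**Neural Collapse.** Jacot et al. (2025) derived collapse on the training set from the balancedness of a linear head, an idea we also use. Wu & Mondelli (2025) obtained collapse together with small test error for a three-layer mean-field model. Galanti et al. (2022) bounded the gap between empirical and population collapse, while Hui et al. (2022) observed that the latter can fail. Experiments have also questioned whether collapse or rank compression causes grokking (Han et al., 2025; Truong, 2026; Mehendale & Chopra, 2026). The last two report that compression lags generalization, which agrees with Corollary 3.7.

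## 3 Late-Phase Behavior of Deep ReLU Networks

We first specify the data, the network and the training procedure. All proofs are in Appendix A.

**Assumption 3.1 (Data).** The input lies in a compact set $\mathcal X\subset\mathbb R^d$ on which the first coordinate equals $1$. The classes are disjoint compact sets whose union is $\mathcal X$. There are $C_0$ and $\gamma\in(0,1]$ such that independent copies satisfy $\Pr(\|X-X'\|\le\tau)\le C_0\tau^\gamma$ for all $\tau>0$.

The constant coordinate serves as a bias. The classes may have any shape, and the last condition holds, for example, for a bounded density on a compact submanifold of positive dimension.

The network has depth $L\ge3$ and weights $\theta=(W_1,\dots,W_L)$. Writing $U,V,W$ for the last three matrices, we set
$$
\psi(x)=\sigma\big(W_{L-3}\cdots\sigma(W_1x)\big),\qquad h=\sigma(U\psi)\in\mathbb R^m,\qquad g=Vh\in\mathbb R^k,\qquad f=Wg\in\mathbb R^K .
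$$
The first $L-3$ layers have width $p$. If $L=3$, then $\psi(x)=x$ and $p=d$. The representation $g$ has dimension $k>K$. As in the dynamical results of Jacot et al. (2025) and Sakamoto & Sato (2025), no activation is applied to it.

Let $\theta^0$ have independent $\mathcal N(0,2/\text{fan-in})$ entries. A superscript $0$ denotes evaluation at $\theta^0$. We condition on the *narrow layers* $W_1^0,\dots,W_{L-3}^0,W^0$, excluding a null set.

**Assumption 3.2 (Active units).** At $\theta^0$, every $x\in\mathcal X$ has at least $Ld$ positive preactivations in each of the first $L-3$ layers.

This is vacuous for $L=3$. For $p\ge4Ld$, it fails with probability at most $8L(p+1)^{Ld}e^{-p/512}$ (Appendix A.2).

Let $\mathcal L=\frac12\|f-y\|_N^2$. Let $\mathcal D(\theta)$ be the convex hull of the gradients of $\mathcal L$ that backpropagation returns when each occurrence of $\sigma'(0)$ may be any number in $[0,1]$. All layers follow the gradient flow
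$$
\dot\theta\in-\mathcal D(\theta)-\lambda\theta,\qquad \theta(0)=\alpha\theta^0,\qquad\alpha\ge1. \tag{1}
$$
Proposition 4.5 transfers the results to gradient descent.

Fix $\delta\in(0,1)$. Throughout, $C$ and $c$ are positive constants that depend only on $\delta$, the distribution, and the narrow layers with their dimensions. In particular, they do not depend on $N,m,\lambda,\alpha,\varepsilon$ or $t$. We assume
$$
N\ge C,\qquad 0<\lambda\le c,\qquad 0<\varepsilon<1,\qquad m\ge\big(N/(\lambda\varepsilon)\big)^C, \tag{2}
$$
and define
$$
T=\frac{\log\alpha}{\lambda},\qquad q(t)=\alpha^Le^{-L\lambda t}=e^{-L\lambda(t-T)},\qquad \varepsilon_*^2=\lambda+\frac{\log^3N}{N}.
$$
Under Assumptions 3.1 and 3.2 and condition (2), Theorems 3.3, 3.5 and 3.6 and Corollary 3.7 hold on one event of probability at least $1-\delta$ over the sample, $U^0$ and $V^0$. They hold simultaneously for every $\alpha\ge1$, every solution of (1), and **every** $t\ge1$.

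### 3.1 Grokking

Let $\mathcal E(t)=\|f_t-y\|_{L^2}$. The misclassification probability is at most $2\mathcal E(t)^2$.

**Theorem 3.3 (Test error at all times).** There is a number $\rho\in[N^{-C},\,CN^{-1/(d+2)}]$, depending only on the sample and $\theta^0$, such that
$$
\mathcal L(\theta(t))\le C\lambda,\qquad \big|\mathcal E(t)-\rho\,q(t)\big|\le\varepsilon\rho\,q(t)+C\varepsilon_* .
$$
For $1\le t\le T$, every training example is classified correctly.

Thus, up to the floor $\varepsilon_*$, the test error is $(1\pm\varepsilon)e^{-L\lambda(t-T_{\rm grok})}$, where
$$
T_{\rm grok}=\frac{\log\alpha}{\lambda}-\frac{\log(1/\rho)}{L\lambda}.
$$
Stronger weight decay, a smaller initialization and more data all shorten the delay. A large squared error does not by itself imply poor accuracy, so we treat accuracy separately.

**Theorem 3.4 (Plateau at chance level).** There is a set of exceptional sample sizes, independent of $m,\lambda,\alpha$, with at most $C\varepsilon^{-4}\log M$ elements below any $M\ge2$. For every other $N$, with probability at least $1-2\delta$,
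$$
\Pr\Big(\arg\max_j f_t(X)_j=Y\Big)\le\max_j\pi_j+\varepsilon\qquad\text{for all }1\le t\le T-C\lambda^{-1}\log(N/\varepsilon).
$$

On this interval the network has perfect training accuracy, and its test accuracy is at most that of the best constant predictor plus $\varepsilon$. The length of the subsequent transition does not depend on $\alpha$, so the transition is sharp relative to $T$ as $\alpha\to\infty$. Sakamoto & Sato (2025, Figure 2) report a plateau of this kind on MNIST, with 100% training accuracy and 15% test accuracy.

### 3.2 Neural Collapse and IB Dynamics

We use the measures of Sakamoto & Sato (2025). Let $B_g=\|g\|_\infty$ and $\tilde g=g/B_g$. The population within-class variance is
$$
\mathcal V=\mathbb E\big\|\tilde g(X)-\mathbb E[\tilde g(X)\mid Y]\big\|^2,
$$
and $\mathrm{RNC1}$ is the same quantity under the empirical distribution.

**Theorem 3.5 (Collapse on the population and the sample).** Both $\sqrt{\mathcal V(t)}$ and $\sqrt{\mathrm{RNC1}(t)}$ lie between
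$$
c\min\{1,q(t)\}-\varepsilon_*\qquad\text{and}\qquad C\big(\min\{1,q(t)\}+\varepsilon_*\big).
$$

For the information quantities, let $Z_t=\tilde g_t(X)+\omega\Xi$, where $\Xi$ is an independent standard Gaussian vector.

**Theorem 3.6 (Compression phase).** For every $\omega\in[\varepsilon,1]$,
$$
\frac{\mathcal V(t)}{4}\le I(Z_t;X\mid Y)\le\frac{\mathcal V(t)}{2\omega^2},\qquad H(Y)-I(Z_t;Y)\le C\big(q(t)+\varepsilon_*+\omega\big).
$$
Moreover, $I(Z_t;X\mid Y)\ge\frac\gamma4\log\frac1\omega-C$ for $1\le t\le T$.

Suppose $\varepsilon_*\ll\omega\ll1$. The representation keeps at least of order $\log(1/\omega)$ nats of superfluous information until time $T$. It then loses them, and $(I(Z;X),I(Z;Y))$ stays near $(H(Y),H(Y))$ forever. This point minimizes the IB objective $I(Z;X)-\beta I(Z;Y)$ for every $\beta>1$.

The three phenomena therefore occur at the same time to leading order in $\log\alpha$. At the next order they separate, since $T-T_{\rm grok}=\Theta(\lambda^{-1}\log N)$.

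**Corollary 3.7 (Generalization precedes collapse).** Let $t_\circ=(T_{\rm grok}+T)/2$, and suppose $t_\circ\ge1$. Then
$$
\mathcal E(t_\circ)\le2\sqrt\rho+C\varepsilon_*,\qquad\text{while}\qquad \|\tilde g_t-\tilde g_1\|_\infty\le C\sqrt\rho+\varepsilon\quad\text{for all }1\le t\le t_\circ .
$$

The test accuracy can thus rise from chance to nearly one while $\mathcal V$ and $\mathrm{RNC1}$ barely move.

## 4 Evolution of the Weights

A kernel analysis alone cannot prove these theorems. The usual argument requires the weights to move by less than the least Gram eigenvalue allows. It stops while the product of the layer norms is still a large power of $N$, which is useless for generalization. Monotonicity of the regularized loss does not help either, because the wide layer dominates the penalty. We address the second obstacle first.

### 4.1 A Lyapunov Function for Unbalanced Layers

**Theorem 4.1 (Product Lyapunov function).** Consider any bias-free depth-$L$ network with ReLU or identity activations, any sample, and any nonnegative $C^1$ loss $\mathcal L$ of the outputs. Along gradient flow with weight decay $\lambda>0$, from any initialization, let
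$$
a_\ell=\|W_\ell\|_F^2+\frac{2\mathcal L}{L\lambda}.
$$
Then $\prod_\ell a_\ell$ is nonincreasing, and $\dot a_\ell\le2L\lambda a_\ell$ for each $\ell$.

The regularized loss is proportional to the arithmetic mean of the $a_\ell$. The theorem says that their geometric mean is also monotone. It is a counterpart for weight decay of the margin monotonicity that Lyu & Li (2020) proved for unregularized exponential-type losses. Once the product is bounded by a constant, both $\prod_\ell\|W_\ell\|_F\le C$ and $\mathcal L\le C\lambda$ hold forever.

### 4.2 The Kernel Regime

Write $s(t)=\alpha e^{-\lambda t}$ and $\theta=s\bar\theta$, so that $q=s^L$ and $\bar\theta(0)=\theta^0$. Bars denote evaluation at $\bar\theta$. The rescaled network has no weight decay and tracks the growing labels $b(t)y$, where $b=1/q$.

We write $A\lesssim B$ for $A\le(N/(\lambda\varepsilon))^CB$, and call a quantity *negligible* if it is $\lesssim m^{-c}$. By (2), a negligible quantity can be made smaller than any prescribed power of $\lambda\varepsilon/N$.

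**Proposition 4.2 (Path length).** There is a constant $c_1$ such that, up to the time $t_1$ defined by $b(t_1)=c_1\sqrt m$,
$$
S(t):=\int_0^t\|\dot{\bar\theta}\|\le\min\Big\{1,\ \frac{Cb(t)+N^C}{\sqrt m}\Big\}.
$$
For $1\le t\le t_1$, we have $\sqrt{\mathcal L}\lesssim(1+b^{2-2/L})/m$.

The coefficient of $b(t)$ does not involve $N$. This is what lets us follow the flow until the product in Theorem 4.1 is a constant.

Let $\mathcal F$ be the class of networks $x\mapsto A\sigma(U\psi(x))$ whose weight matrices have Frobenius norms with product at most a suitable constant. For a function $F$, let $\mathcal IF=Ah^0$, where $A$ is the minimum-norm matrix with $Ah^0(x_i)=F(x_i)$ for all $i$. Put
$$
R=f^0-\mathcal If^0,\qquad\rho=\|R\|_{L^2}.
$$
Let $P_t$ and $P^0$ be the orthogonal projections onto $\ker W(t)$ and $\ker W^0$.

**Proposition 4.3 (Early phase).** We have $\mathcal Iy\in\mathcal F$. If $t\ge1$ and $b\le m^{1/8}$, then $\mathcal L$ is negligible, $\|\bar W\|\le C$, and
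$$
f_t=\mathcal Iy+qR,\qquad s\,g_t=(W^0)^+f_t+qP^0g^0,
$$
both up to an error whose supremum norm is $q$ times a negligible quantity.

### 4.3 The Feature-Learning Regime

**Proposition 4.4 (Late phase).** For every $t$ with $b\ge m^{1/8}$:

1. $\mathcal L\le C\lambda$, and $f_t$ is within negligible uniform distance of $\mathcal F$;
2. $\|W\|B_g\le C$;
3. $\|W\|\,\|P_tg_t\|_\infty$ is negligible.

The proof also shows that $\|W_\ell(t)\|_F/s(t)\to\infty$ for every $\ell$. The decayed initialization $sW_\ell^0$ becomes a vanishing part of each layer, so the proposition covers times at which no layer is close to its initial direction.

**Proposition 4.5 (Gradient descent).** Fix $\alpha$, and fix a sample and $\theta^0$ in the events above. There is $\eta_0>0$ such that, for every constant step size $\eta\le\eta_0$, the iterates $\theta_{j+1}\in\theta_j-\eta(\mathcal D(\theta_j)+\lambda\theta_j)$ satisfy the results of Section 3 at all times $t=j\eta\ge1$, with adjusted constants.

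**Remark 4.6 (Summary).** Proposition 4.3 identifies the common cause. Weight decay erases the random initial network at the rate $q(t)$. In the output, fitting has already removed all of that network except the interpolation residual $R$, so generalization needs only $\rho q\ll1$. In the representation, the component $P^0g^0$ is invisible to the classifier and fitting leaves it intact, so collapse and compression need $q\ll1$. Theorem 4.1 makes these gains permanent.

## 5 Conclusion

We proved that grokking, population neural collapse and IB compression occur together in deep ReLU networks, and located each in time. This confirms the synchrony proposed by Sakamoto & Sato (2025) to leading order, and shows that generalization comes first.

The results have limits. The classes must be separated, and all widths except $m$ are fixed. The constants come partly from compactness and may be exponential in the dimension, and the step size $\eta_0$ is not quantified. Generalization begins while the network is still a kernel machine, so we do not cover sample sizes at which kernels fail, as in modular arithmetic. Label noise and networks with many wide layers are natural next cases.

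## A Proof of Main Results

The map $\mathcal D$ has a closed graph, is locally bounded, and has nonempty compact convex values. It is a conservative field (Bolte & Pauwels, 2021): along any absolutely continuous curve, for almost every $t$, we have $\dot{\mathcal L}=\langle D,\dot\theta\rangle$ for all $D\in\mathcal D(\theta)$. The coercive function $\mathcal L_\lambda=\mathcal L+\frac\lambda2\|\theta\|^2$ is therefore nonincreasing along (1), and solutions exist for all time. Differential relations below hold almost everywhere.

### A.1 The Lyapunov Function

*Proof of Theorem 4.1.* Write $\dot\theta=-D-\lambda\theta$ and $n_\ell=\|W_\ell\|_F^2$. Since $\sigma(z)=\sigma'(z)z$ for every choice of $\sigma'(0)$, the number $J=-\langle D_\ell,W_\ell\rangle$ is the same for all layers. Hence
$$
\dot n_\ell=2J-2\lambda n_\ell,\qquad\dot{\mathcal L}=-\|D\|^2+L\lambda J. \tag{3}
$$
Let $\mathsf H(n)=L/\sum_\ell n_\ell^{-1}$ be the harmonic mean. By Cauchy–Schwarz, $\|D\|^2\ge\sum_\ell J^2/n_\ell=LJ^2/\mathsf H(n)$. Therefore
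$$
\dot a_\ell\le4J-\frac{2J^2}{\lambda\mathsf H(n)}-2\lambda n_\ell\le2\lambda\big(\mathsf H(n)-n_\ell\big).
$$
If some $n_\ell=0$, then $J=0$ and the final bound holds with $\mathsf H(n)=0$.

The formula $\mathsf H(n)=L\min\{\sum_\ell z_\ell^2n_\ell:\sum_\ell z_\ell=1\}$ shows that $\mathsf H$ is superadditive. Thus $\mathsf H(a)\ge\mathsf H(n)+2\mathcal L/(L\lambda)$, and
$$
\dot a_\ell\le2\lambda\big(\mathsf H(a)-a_\ell\big).
$$
Wherever the product is positive, dividing by $a_\ell$ and summing gives $\frac{d}{dt}\log\prod_\ell a_\ell\le2\lambda(L-L)=0$. On its zero set, the product has derivative zero almost everywhere. The last claim follows from $\mathsf H(a)\le La_\ell$. ∎

### A.2 The Narrow Layers

Write $\psi_\ell$ for the output of layer $\ell$, with $\psi_0(x)=x$. We first verify the probability stated for Assumption 3.2. Condition on the layers before $\ell$, and suppose they satisfy the assumption. By Sauer's lemma, the nonzero vectors $\psi_{\ell-1}(x)$ lie in at most $(p+1)^{(\ell-1)d}$ subspaces of dimension at most $d$. On each subspace, the Vapnik–Chervonenkis (VC) inequality shows that every nonzero vector activates at least $p/4$ units, except with probability $8(p+1)^de^{-p/512}$. A union bound gives the claim.

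Let $\vartheta=(W_1,\dots,W_{L-3})$, $\hat z=z/\|z\|$, and $u\sim\mathcal N(0,2I_p/p)$. The next lemma shows that the labels remain *exactly* representable when the narrow layers are perturbed.

**Lemma A.1.** There are $\tau_0>0$ and finitely many bounded functions $\beta_j$ such that the following hold whenever $\|\vartheta-\vartheta^0\|\le\tau_0$ and $x,x'\in\mathcal X$.

1. $c\le\|\psi(x)\|\le C$, $\ \|\hat\psi(x)-\hat\psi(x')\|\ge c\|x-x'\|$, and $\|\hat\psi(x)+\hat\psi(x')\|\ge c$.
2. $y(x)=\sum_jB_j(\vartheta)\,\mathbb E[\beta_j(u)\sigma(\langle u,\psi(x)\rangle)]$ for vectors $B_j(\vartheta)\in\mathbb R^K$ of norm at most $C$.

*Proof.* **Genericity.** Let $\Pi_I$ be the projection onto the coordinates in $I$. Define finite families of subspaces by $\mathcal S_0=\{\mathbb R^d\}$ and
$$
\mathcal S_\ell=\{\Pi_IW_\ell^0E+\mathbb R^O:\ E\in\mathcal S_{\ell-1},\ I,O\subset[p]\text{ disjoint}\}.
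$$
The family $\mathcal S_{\ell-1}$ is independent of $W_\ell^0$. So, almost surely:

(G) For $E,E'\in\mathcal S_{\ell-1}$, no nonzero vector of $E+E'$ is orthogonal to $\dim(E+E')$ rows of $W^0_\ell$.

The excluded null set is the set where (G) fails or $W^0$ is rank deficient.

At $\vartheta^0$, each $\psi_\ell(x)$ is nonzero and lies in a member of $\mathcal S_\ell$ of dimension at most $d$. By (G), fewer than $d$ preactivations vanish at $x$ in each layer. If $\psi_\ell(x)=r\psi_\ell(x')$ with $r>0$, then at least $2d$ active rows are orthogonal to $\psi_{\ell-1}(x)-r\psi_{\ell-1}(x')$, so this vector is zero. By induction $x=rx'$, and the first coordinate gives $x=x'$. Thus $\hat\psi^0$ is injective.

**Local linear inverses.** Fix $x_*\in\mathcal X$. Let $I_\ell$ and $O_\ell$ index its positive and zero preactivations at $\vartheta^0$. Consider the linear map $(x,\zeta_1,\dots,\zeta_{L-3})\mapsto z_{L-3}$ defined by
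$$
z_0=x,\qquad z_\ell=\Pi_{I_\ell}W_\ell z_{\ell-1}+\zeta_\ell,\qquad\zeta_\ell\in\mathbb R^{O_\ell}.
$$
At $\vartheta^0$, the vector $z_{\ell-1}$ ranges over a member of $\mathcal S_{\ell-1}$ of dimension at most $\ell d\le|I_\ell|$. By (G), $z_\ell=0$ forces $\zeta_\ell=0$ and $z_{\ell-1}=0$. The map is therefore injective, and it has a uniformly bounded left inverse for $\vartheta$ near $\vartheta^0$.

For $(x,\vartheta)$ near $(x_*,\vartheta^0)$, the vector $\psi(x)$ is the image of $(x,\zeta)$ for some $\zeta$. Hence there are a neighborhood $\mathcal U$ of $x_*$ in $\mathcal X$, contained in one class, and bounded matrices $Q_\vartheta$ such that $Q_\vartheta\psi(x)=x$ on $\mathcal U$. For $L=3$, take $Q_\vartheta=I$.

**Part 1.** The norm bounds follow from compactness. On $\mathcal U$ we have $x=Q_\vartheta\hat\psi/(Q_\vartheta\hat\psi)_1$, with denominator $1/\|\psi\|\ge c$. A finite cover now gives the second bound for nearby $x,x'$. For the remaining pairs, use injectivity and compactness, and decrease $\tau_0$. The third bound holds because $\hat\psi$ stays in a fixed compact subset of an open hemisphere: $\psi\ge0$ if $L>3$, and $\psi$ has first coordinate $1$ if $L=3$.

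**Part 2.** By injectivity and compactness, there is an open cap around $\hat\psi^0(x_*)$, inside that hemisphere, whose preimage under $\hat\psi$ lies in $\mathcal U$ for all $\vartheta$ near $\vartheta^0$. Choose finitely many such caps covering $\hat\psi^0(\mathcal X)$, with base points $x_{*,j}$. Choose smooth functions $\chi_j$ supported in them whose sum is $1$ near $\hat\psi^0(\mathcal X)$. For small $\tau_0$ and $z=\psi(x)$,
$$
y(x)=\sum_jy(x_{*,j})\,\chi_j(\hat z)\,(Q_{j,\vartheta}z)_1 .
$$
This is a combination, with bounded coefficients, of the fixed positively homogeneous functions $\chi_j(\hat z)z_i$. Each of them extends from the hemisphere to a smooth even function on the sphere. Every such function equals $\int\beta(u)|\langle u,z\rangle|\,du$ for some continuous even $\beta$ on the sphere (Schneider, 2014, Section 3.5; see also Bach, 2017). By evenness, $|\cdot|$ may be replaced by $2\sigma$. Passing to Gaussian $u$ only changes a constant factor. ∎

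We decrease $\tau_0$ so that $\tau_0\le\min\{1,\sigma_K(W^0)/2\}$. Let $\kappa(z,z')=\mathbb E[\sigma(\langle u,z\rangle)\sigma(\langle u,z'\rangle)]$.

**Lemma A.2.** Let $\|\vartheta-\vartheta^0\|\le\tau_0$. If $n$ points of $\mathcal X$ are $\tau$-separated, with $\tau\le1$, then the $\kappa$-Gram matrix of their images under $\psi$ has least eigenvalue at least $c(\tau/n)^6$.

*Proof.* For unit vectors with inner product $r$, the kernel is proportional to $\sqrt{1-r^2}+(\pi-\arccos r)r$, whose second derivative is $(1-r^2)^{-1/2}$. Its Taylor coefficients are nonnegative, and that of $r^{2j}$ is at least $cj^{-3}$. Entrywise powers of a Gram matrix are positive semidefinite. By Lemma A.1, the off-diagonal inner products have modulus at most $1-c\tau^2$. For $j=\lceil C\tau^{-2}\log 2n\rceil$, the $2j$-th entrywise power therefore has least eigenvalue at least $1/2$, by diagonal dominance. ∎

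### A.3 The Random Initialization

Let $u_1,\dots,u_m$ be the rows of $U^0$. Put $\Phi(z)=\sigma(U^0z)$ and $\Gamma(z)=V^0\Phi(z)$. Let $\mathbb B$ be a fixed ball around the origin containing all the vectors $\psi(x)$ of Lemma A.1. Fix a unit vector $o\in\ker W^0$ and put $\xi=\langle o,g^0\rangle$.

**Lemma A.3.** With probability at least $1-\delta$, the following hold.

- **(E1)** The sample is $N^{-C}$-separated, $\|U^0\|_F\le C\sqrt m$, and $\|V^0\|_F\le C$.
- **(E2)** Uniformly on $\mathbb B$, the averages $\langle\Phi(z),\Phi(z')\rangle/m$ and $m^{-1}\sum_i\beta_j(u_i)\sigma(\langle u_i,z\rangle)$ are within $C/\sqrt m$ of their means.
- **(E3)** $\|\Gamma(z)\|\le C\|z\|$ for all $z$, $\ \|\Gamma(z)-\Gamma(z')\|\le C\|z-z'\|^{1/2}$ on $\mathbb B$, and $\|R\|_\infty\le C$.
- **(E4)** $N^{-C}\le\rho\le CN^{-1/(d+2)}$.
- **(E5)** $\Pr(|\xi(X)-\xi(X')|\le\tau)\le C\tau^{\gamma/2}$ for all $\tau>0$. The same holds for a uniformly random pair of distinct training inputs.
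- **(E6)** Every $F\in\mathcal F$ satisfies $\|F-y\|_{L^2}^2\le C\|F-y\|_N^2+C\log^3N/N$.

*Proof.* We allot a small fraction of $\delta$ to each claim. (E1) follows from Assumption 3.1, a union bound and Markov's inequality. The function classes in (E2) are Lipschitz in a bounded finite-dimensional parameter, with square-integrable envelopes and Lipschitz constants. Their expected uniform deviations are thus $O(m^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

**(E3).** Let $Q$ project onto the orthogonal complement of the span of the $h^0(x_i)$. Then $R=W^0V^0Qh^0$. Given the sample and $U^0$, both $\Gamma$ and $V^0Q\Phi$ are centered Gaussian fields that vanish at $0$ and have increments of variance at most $C\|z-z'\|^2$. Kolmogorov's continuity theorem bounds their expected $\frac12$-Hölder norms on $\mathbb B$. Markov's inequality and homogeneity give (E3).

**(E4).** Let $\nu(x)=\|Qh^0(x)\|^2/m$. Then $\rho^2$ is a nonnegative quadratic form in $V^0$ with conditional mean $2\|W^0\|_F^2\,\mathbb E_X\nu(X)$. We have $\nu(x)\le C\min_i\|x-x_i\|^2$. Partition $\mathcal X$ into $C\tau^{-d}$ cells of diameter $\tau$. The cells containing no training input have expected mass at most $C\tau^{-d}/N$. Taking $\tau=N^{-1/(d+2)}$ gives the upper bound.

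For the lower bound, the expected mass within distance $\tau$ of the sample is at most $NC_0\tau^\gamma$. So, with the required probability, half of the mass lies at distance at least $N^{-C}$ from the sample. Now $\nu(x)$ is at least the least eigenvalue of the Gram matrix of $h^0/\sqrt m$ at $x,x_1,\dots,x_N$. By Lemma A.2 and (E2), $\nu\ge N^{-C}$ on that half. Finally, a nonnegative quadratic form $G$ in centered Gaussians satisfies $\mathbb Ee^{-rG}\le(1+2r\mathbb EG)^{-1/2}$, and hence $\Pr(G\le\tau\mathbb EG)\le\sqrt{e\tau}$.

**(E5).** Let $z=\psi^0(x)$ and $z'=\psi^0(x')$. Their angle is bounded away from $\pi$. Hence the event
$$
\{\langle u,z\rangle>0,\ \langle u,z'\rangle>0,\ |\langle u,z-z'\rangle|\ge c\|z-z'\|\}
$$
has probability at least $c$. These events form a VC class, so each contains a constant fraction of the rows $u_i$, uniformly in $x,x'$. By Lemma A.1, $\|h^0(x)-h^0(x')\|\ge c\sqrt m\|x-x'\|$. Therefore
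$$
\mathbb E_{V^0}|\xi(x)-\xi(x')|^{-\gamma/2}\le C\|x-x'\|^{-\gamma/2}.
$$
The right side is integrable by Assumption 3.1. Markov's inequality bounds the population and empirical averages of $|\xi(x)-\xi(x')|^{-\gamma/2}$ by $C$, which gives (E5).

**(E6).** Each output coordinate of $\mathcal F$ is bounded and has worst-case Rademacher complexity $\mathfrak R\le C/\sqrt N$, whatever the widths (Golowich et al., 2018, Theorem 1). For a bounded, nonnegative, smooth loss, the population risk is uniformly at most $C(\text{empirical risk}+\mathfrak R^2\log^3N+1/N)$ with the required probability (Srebro et al., 2010, Theorem 1). Apply this to each coordinate. ∎

We work on this event from now on. The constant defining $\mathcal F$ will depend only on Lemma A.1 and (E1)–(E3), so (E6) involves no circularity.

### A.4 The Kernel Regime

Put $w=s^{2L-2}$, $e=by-\bar f$, $r=\|e\|_N=b\sqrt{2\mathcal L}$, $v=\|\dot{\bar\theta}\|$, and $\Delta=\bar V-V^0$. By homogeneity,
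$$
\dot{\bar V}=w\,\bar W^\top\mathbb E_N[e\bar h^\top],\qquad\dot{\bar W}=w\,\mathbb E_N[e\bar h^\top]\bar V^\top,\qquad\|\dot{\bar U}\|_F\le wr\|\bar W\|\|\bar V\|\|\bar\psi\|_\infty. \tag{4}
$$
For the squared loss, $J=\langle y-f,f\rangle_N$. Since $\|D\|=sv$ and $\dot b=L\lambda b$, equation (3) gives
$$
\tfrac12\tfrac{d}{dt}r^2=-v^2/w+\dot b\,\langle e,y\rangle_N. \tag{5}
$$
Also, (E1) and (E3) give, at all times,
$$
\|V^0\bar h\|_\infty\le C\big(1+\|\bar U-U^0\|\big)\|\bar\psi\|_\infty. \tag{6}
$$

*Proof of Proposition 4.2.* Consider the initial interval on which $\|\bar\theta-\theta^0\|\le\tau_0$. There $\|\bar h-\Phi(\bar\psi)\|_\infty\le C$. By Lemma A.2, (E1) and (E2), the matrix with columns $\bar h(x_i)$ has least singular value at least $N^{-C}\sqrt m$. Since $\sigma_K(\bar W)\ge c$, equation (4) gives
$$
v\ge w\mu r,\qquad\mu:=N^{-C}\sqrt m. \tag{7}
$$

Let $A$ be the matrix whose $i$-th column is $m^{-1}\sum_jB_j(\bar\vartheta)\beta_j(u_i)$. By Lemma A.1 and (E2), $\|A\|_F\le C/\sqrt m$ and $\|A\bar h-y\|_\infty\le C/\sqrt m$. By the singular value bound, a correction of norm $\lesssim1/m$ makes the fit exact on the sample. Multiplying by $\bar W^+$, we obtain $V_*$ with
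$$
\bar WV_*\bar h(x_i)=y(x_i)\ \text{ for all }i,\qquad\|V_*\|_F\le C_1/\sqrt m, \tag{8}
$$
where $C_1$ is a constant. Hence $w\langle e,y\rangle_N=\langle\dot{\bar V},V_*\rangle\le C_1v/\sqrt m$. With $v_*=C_1\dot b/\sqrt m$, equation (5) yields
$$
\tfrac{d}{dt}r^2\le\frac{2(vv_*-v^2)}{w}\le\frac{v_*^2-v^2}{w}.
$$

Let $r_*=v_*/(w\mu)$, which increases with time, and let $\Psi=(r^2+r_*^2)^{1/2}$. By (7), $v_*\le w\mu\Psi\le v+v_*$. Therefore
$$
\dot\Psi\le\frac{v_*^2-v^2}{2w\Psi}+\dot r_*\le\frac\mu2\Big(v_*-\frac{v^2}{v+v_*}\Big)+\dot r_*\le\frac\mu2(2v_*-v)+\dot r_* .
$$
Integrating, and using $0\le\Psi-r_*\le r$ and $r(0)\le C$, we get
$$
S(t)\le\frac{2C_1b(t)}{\sqrt m}+\frac C\mu .
$$
Take $c_1=\tau_0/(4C_1)$. The right side is then below $\tau_0$ for $t\le t_1$, so the interval under consideration contains $[0,t_1]$. This proves the first claim. By (7), it also gives
$$
\int_0^twr\le S(t)/\mu\lesssim(1+b)/m\qquad(t\le t_1). \tag{9}
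$$

Next, (5) and (7) give $\dot r\le-w\mu^2r+\dot b$. Since $\dot b/w$ increases,
$$
r(t)\le C\exp\Big(-\mu^2\int_0^tw\Big)+\frac{\dot b}{\mu^2w}.
$$
For $t\ge1$, we have $\int_0^tw\ge e^{-2L}\alpha^L$. The first term is then at most $C\alpha^{-L}/\mu^2\le Cb/\mu^2$. Dividing by $b$ and using $1/w=b^{2-2/L}$ proves the second claim. ∎

*Proof of Proposition 4.3.* Equation (8) at $\theta^0$, together with (E1), gives $\mathcal Iy\in\mathcal F$. For $t\ge1$ and $b\le m^{1/8}$, Proposition 4.2 gives $S\lesssim m^{-3/8}$, $\sqrt{\mathcal L}\lesssim m^{-3/4}$ and $r\lesssim m^{-5/8}$. Also $\|\bar W-W^0\|\le S$ and $\|\bar h-h^0\|_\infty\le C\sqrt mS$.

Integrate the first equation of (4), replacing $\bar W$ and $\bar h$ by their initial values. By (9), $\Delta$ is within $C\sqrt mS^2/\mu\lesssim S^2$ of $(W^0)^\top A$, for some matrix $A$ whose rows lie in the span of the $h^0(x_i)$. By (E3), $\|V^0\bar h-g^0\|_\infty\le C\sqrt S$. Write $\approx$ for equality up to a negligible uniform error. Since $\sqrt S$ and $\sqrt mS^2$ are negligible,
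$$
\bar g\approx g^0+(W^0)^\top Ah^0,\qquad\bar f\approx W^0\bar g\approx f^0+F,\qquad F:=W^0(W^0)^\top Ah^0 .
$$

We have $F=\mathcal IF$, and $F\approx by-f^0$ on the sample. By the singular value bound, the norm of $\mathcal I$ between supremum norms is $\lesssim1$. Hence $F\approx b\mathcal Iy-\mathcal If^0$, that is, $\bar f\approx b\mathcal Iy+R$. Since $P^0(W^0)^\top=0$,
$$
\bar g=(W^0)^+W^0\bar g+P^0\bar g\approx(W^0)^+\bar f+P^0g^0 .
$$
Multiply both relations by $q$, noting that $f=q\bar f$ and $sg=q\bar g$. ∎

### A.5 The Feature-Learning Regime

*Proof of Proposition 4.4.* By (4), the matrix $\bar V\bar V^\top-\bar W^\top\bar W$ is constant, as in Du et al. (2018). So every $z\in\ker W(t)$ satisfies $\|\bar V^\top z\|\le\|(V^0)^\top z\|$. Expanding $\bar V=V^0+\Delta$, and using (4) for the last bound, we get
$$
\|P_t\bar V\|\le C,\qquad\|P_t\Delta\|^2\le2\|V^0\Delta^\top\|,\qquad\Big\|\tfrac{d}{dt}V^0\Delta^\top\Big\|\le wr\,\|V^0\bar h\|_\infty\|\bar W\|. \tag{10}
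$$

**Times $t\le t_1$.** Write $f=q\bar WV^0\bar h+q\bar W\Delta\bar h$. The first term is at most $Cq$ by (6), and so is negligible. The second belongs to $\mathcal F$, because $q\sqrt mS\le C$. The same decomposition gives $\|W\|B_g\le C$. Proposition 4.2 gives $\mathcal L\lesssim m^{-2/L}$.

By (6), (9) and (10), $\|P_t\Delta\|^2\lesssim b/m$. Thus
$$
\|W\|\|P_tg\|_\infty\le Cq\big(1+\sqrt m\|P_t\Delta\|\big)\lesssim b^{-1/2}\le m^{-1/16}.
$$

**Times $t\ge t_1$, parts 1 and 2.** Let $s_1=s(t_1)=(c_1\sqrt m)^{-1/L}$. Since $\mathcal L(\theta(t_1))\lesssim m^{-2/L}$, we have $2\mathcal L/(L\lambda)\le s_1^2$ at time $t_1$. Hence $a_\ell(t_1)\le Cms_1^2$ for the layer $U$, and $a_\ell(t_1)\le Cs_1^2$ for every other layer. Theorem 4.1 gives
$$
\prod_\ell a_\ell(t)\le Cms_1^{2L}\le C\qquad\text{for all }t\ge t_1 .
$$
It follows that $\prod_\ell\|W_\ell\|_F\le C$ and $\mathcal L\le C\lambda$. This proves parts 1 and 2.

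**Times $t\ge t_1$, part 3.** Let $M=s_1/s=e^{\lambda(t-t_1)}$. We prove one bound for moderate $M$ and another for large $M$.

By Theorem 4.1, $a_\ell(t)\le M^{2L}a_\ell(t_1)$. So $\|\bar U\|_F\le C\sqrt mM^C$, all other rescaled layers have norm at most $CM^C$, and $\mathcal L\le Cs_1^2M^{2L}$. As $L\ge3$,
$$
wr=s^{L-2}\sqrt{2\mathcal L}\le Cs_1^{L-1}M^L\le Cm^{-1/3}M^L,\qquad\int_{t_1}^twr\lesssim m^{-1/3}M^L .
$$
Now (4) gives $\|\bar U-U^0\|\lesssim M^C$, and (6) gives $\|V^0\bar h\|_\infty\lesssim M^C$. At time $t_1$ we have $\|V^0\Delta^\top\|\lesssim m^{-1/2}$, so (10) gives $\|P_t\Delta\|\lesssim m^{-1/6}M^C$. Since $q\le C/\sqrt m$,
$$
\|W\|\|P_tg\|_\infty\le q\|\bar W\|\big(\|V^0\bar h\|_\infty+\|P_t\Delta\|\|\bar h\|_\infty\big)\lesssim m^{-1/6}M^C. \tag{11}
$$

For the second bound, (3) shows that $\|\bar W_\ell\|_F^2-\|\bar V\|_F^2$ is constant in time. Also $\mathcal L\le C\lambda$ forces $\|f\|_N\ge1/2$. Therefore
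$$
c\le\prod_\ell\|W_\ell\|_F\le Cs^L\sqrt m\,(1+\|\bar V\|_F)^L\le CM^{-L}(1+\|\bar V\|_F)^L,
$$
so $1+\|\bar V\|_F\ge cM$. In particular, every $\|\bar W_\ell\|_F$ tends to infinity. The bound on the product of norms and the first inequality in (10) now give
$$
\|W\|\|P_tg\|_\infty\le C\,\frac{\|P_t\bar V\|}{\|\bar V\|_F}\le C\min\{1,\|\bar V\|_F^{-1}\}\le\frac CM. \tag{12}
$$
For a small enough constant $c$, use (11) when $M\le m^c$ and (12) otherwise. ∎

### A.6 Test Error, Collapse and Compression

We call the range of Proposition 4.3 *early* and that of Proposition 4.4 *late*. The interval $[1,T]$ is early. At late times, $q\le m^{-1/8}\le\varepsilon_*$.

*Proof of Theorem 3.3.* The bounds on $\rho$ are (E4). At early times the training residual is negligible, which gives both claims about the training set. By (E6), $\|\mathcal Iy-y\|_{L^2}\le C\varepsilon_*$. The negligible factor in Proposition 4.3 is at most $\varepsilon\rho$ by (E4), so the triangle inequality gives the bound on $\mathcal E$. At late times, Proposition 4.4 and (E6) give $\mathcal L\le C\lambda$ and $\mathcal E\le C\varepsilon_*$, while $\rho q\le C\varepsilon_*$. ∎

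*Proof of Theorem 3.5.* The within-class variance is at most the mean squared distance from $\tilde g$ to any function of the label, and it is at most $1$.

**Early times.** Proposition 4.3 and (E3) give $sB_g\le C(1+q)$. Since $f=\bar W(sg)$ fits the sample, we also have $sB_g\ge c$. The distance from $sg$ to $(W^0)^+y$ is at most $C(q+\varepsilon_*)$ in both the population and the empirical $L^2$ norm. This proves the upper bounds.

The vector $o$ is orthogonal to the range of $(W^0)^+$. Hence
$$
\langle o,\tilde g\rangle=\frac{q}{sB_g}\,(\xi+\text{negligible}),\qquad\frac q{sB_g}\ge c\min\{1,q\}. \tag{13}
$$
The within-class variance of $\xi$ is at least $\frac12\mathbb E[(\xi(X)-\xi(X'))^2\mathbf 1\{Y=Y'\}]$. Since $\Pr(Y=Y')\ge1/K$, this is at least $c$ by (E5). The same argument applies to the sample, where the diagonal pairs have mass $1/N$. This proves the lower bounds.

**Late times.** The lower bounds are trivial. For a unit vector $z\in\mathbb R^K$,
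$$
\|W^\top z\|B_g\ge\|\langle z,f\rangle\|_{L^2}\ge\min_j\sqrt{\pi_j}-\mathcal E\ge c .
$$
So $\sigma_K(W)B_g\ge c$. From $g=W^+f+P_tg$, we obtain
$$
\|\tilde g(x)-W^+y(x)/B_g\|\le C\|f(x)-y(x)\|+C\|W\|\|P_tg\|_\infty .
$$
Both $L^2$ norms of the right side are at most $C\varepsilon_*$. ∎

*Proof of Theorem 3.6.* The upper bound on $I(Z;X\mid Y)$ is Theorem 3.4 of Sakamoto & Sato (2025). For the lower bound, recall that $\|\tilde g\|\le1$. By Hoeffding's lemma, $Z$ given $Y$ is sub-Gaussian with variance proxy $1+\omega^2\le2$. The Donsker–Varadhan inequality with linear test functions gives, for $x$ in class $j$,
$$
\mathrm{KL}\big(P_{Z\mid X=x}\,\|\,P_{Z\mid Y=j}\big)\ge\tfrac14\big\|\tilde g(x)-\mathbb E[\tilde g\mid Y=j]\big\|^2 .
$$
Averaging over $x$ gives $I(Z;X\mid Y)\ge\mathcal V/4$.

The bound on $H(Y\mid Z)$ is trivial for $q\ge1$. For $q\le1$, we have $\|W\|B_g\le C$ at both early and late times. Decode $Y$ as the largest coordinate of $B_gWZ=f+\omega B_gW\Xi$. The error probability $p_e$ is at most $C(\mathcal E^2+\omega^2)$. Fano's inequality gives $H(Y\mid Z)\le C\sqrt{p_e}$, and Theorem 3.3 applies.

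Finally, let $1\le t\le T$ and $\zeta=\langle o,\tilde g\rangle$. Apply Donsker–Varadhan within class $j$, with test function $-(\langle o,z\rangle-\zeta(x))^2/(2\omega^2)$. Integrating out the noise gives
$$
I(Z;X\mid Y=j)\ge-\tfrac12-\log\mathbb E\exp\Big(-\frac{(\zeta(X)-\zeta(X'))^2}{4\omega^2}\Big),
$$
where $X,X'$ are independent draws from class $j$. By (E5), $|\xi(X)-\xi(X')|>\sqrt\omega$ except with probability $C\omega^{\gamma/4}$. When this holds, (13) and $\omega\ge\varepsilon$ give $|\zeta(X)-\zeta(X')|\ge c\sqrt\omega$. The expectation is therefore at most $C\omega^{\gamma/4}+e^{-c/\omega}\le C\omega^{\gamma/4}$. ∎

*Proof of Corollary 3.7.* We have $q(t_\circ)=\rho^{-1/2}\ge1$, so Theorem 3.3 gives the first claim. For $1\le t\le t_\circ$, Proposition 4.3 shows that $\bar g_t$ is uniformly within $C\sqrt\rho$, plus a negligible error, of the fixed function $(W^0)^+R+P^0g^0$. This function has supremum norm at least $\|\xi\|_\infty$, which is at least $c$ by (E5). Normalizing gives the second claim. ∎

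### A.7 The Plateau

The prediction on the plateau is determined by the Gaussian field $R$, which does not depend on the labels. To show that its accuracy concentrates, we use the fact that conditioning on random points removes pairwise correlations, following Montanari (2008) and Raghavendra & Tan (2012).

*Proof of Theorem 3.4.* Consider the Gaussian field on $\mathcal X$ with covariance $\kappa(\psi^0(x),\psi^0(x'))$. Let $\kappa_N$ and $\operatorname{corr}_N$ be its covariance and correlation given its values at $x_1,\dots,x_N$. Put $F_N=\mathbb E\log\kappa_N(X,X)$, where the expectation includes the sample. We have
$$
\kappa_{N+1}(x,x)=\kappa_N(x,x)\big(1-\operatorname{corr}_N(x,x_{N+1})^2\big),
$$
and therefore
$$
\mathbb E\operatorname{corr}_N(X,X')^2\le F_N-F_{N+1}. \tag{14}
$$
The least distance among $N+1$ independent inputs is at most $\tau$ with probability at most $(N+1)^2C_0\tau^\gamma$. Lemma A.2 thus gives $-C\log(2N)\le F_N\le C$. Call $N$ exceptional if $F_N-F_{N+1}>c\varepsilon^4$. By telescoping, at most $C\varepsilon^{-4}\log M$ integers below $M$ are exceptional.

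Fix a nonexceptional $N$. Let $\mathcal G$ be the set of inputs at distance at least $(\varepsilon/N)^C$ from the sample. Its complement has expected mass at most $c\varepsilon$. Condition on a sample and a matrix $U^0$ that satisfy their parts of (E1) and (E2). Then $R$ is a centered Gaussian field with cross-covariance
$$
2m^{-1}\langle Qh^0(x),h^0(x')\rangle\,W^0(W^0)^\top .
$$
By (E2), Lemma A.2 and the Schur complement formula, the scalar $m^{-1}\langle Qh^0(x),h^0(x')\rangle$ differs negligibly from $\kappa_N(x,x')$. On $\mathcal G$, both $\nu(x)$ and $\kappa_N(x,x)$ are at least $(\varepsilon/N)^C$. The two correlation functions therefore differ negligibly on $\mathcal G\times\mathcal G$.

Define
$$
\mathsf A=\Pr\nolimits_X\big(X\in\mathcal G,\ \arg\max_jR(X)_j=Y\big).
$$
The law of $\arg\max_jR(x)_j$ is the same for all $x\in\mathcal G$, so $\mathbb E_{V^0}\mathsf A\le\max_j\pi_j$. If two standard Gaussian vectors are jointly Gaussian with cross-covariance $rI$, then any indicator of the first and any indicator of the second have covariance at most $|r|$ (Gebelein's inequality). Hence the conditional variance of $\mathsf A$ is at most $\mathbb E_{X,X'}|\operatorname{corr}_N(X,X')|$ plus a negligible term. By (14), its average over the sample is at most $c\varepsilon^2$. Chebyshev's inequality gives $\mathsf A\le\max_j\pi_j+\varepsilon/2$, except with probability $\delta/2$.

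Since $W^0$ has full row rank, the two largest coordinates of $R(x)$ are within $\tau\sqrt{\nu(x)}$ of each other with probability at most $C\tau$. Take $\tau=c\varepsilon$. By Markov's inequality, except with probability $\delta/2$, the inputs that lie outside $\mathcal G$ or have such a small gap have mass at most $\varepsilon/2$. For every other input, the gap is at least $(\varepsilon/N)^C$.

By Proposition 4.3, $f_t/q$ is uniformly within $C/q$, plus a negligible error, of $R$. When $t\ge1$ and $q\ge(N/\varepsilon)^C$ with $C$ large enough, $f_t$ and $R$ thus give the same prediction on these remaining inputs. The test accuracy is then at most $\mathsf A+\varepsilon/2$. ∎

### A.8 Gradient Descent

*Proof of Proposition 4.5.* Appendices A.6 and A.7 use the trajectory only through Propositions 4.3 and 4.4. It suffices to transfer those two statements.

On a bounded time interval, the interpolated iterates approach the set of solutions of the flow as $\eta\to0$, uniformly over compact sets of starting points. This is the standard Euler approximation for a differential inclusion with closed graph and compact convex values. The quantities in the two propositions are continuous in $\theta$ near the flow. For $P_t$, this uses the full row rank of $W$ shown in Appendix A.6. Both propositions therefore hold, with doubled bounds, on any fixed interval $[1,t_2]$ once $\eta$ is small.

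Choose $t_2\ge t_1$ with $s(t_2)\le1/m$. At that time the squared layer norms of the flow differ by at most $C/m$, and their product is bounded. Hence $\mathcal L_\lambda\le C_2\lambda$ for a constant $C_2$. Also $\|VV^\top-W^\top W\|\le C/m^2$.

The semialgebraic conservative field $\mathcal D(\theta)+\lambda\theta$ has finitely many critical values of $\mathcal L_\lambda$ (Bolte & Pauwels, 2021). Choose a noncritical level $z\in((C_2+1)\lambda,(C_2+2)\lambda)$. By compactness, the field is bounded away from zero near this level. So there is $\tau>0$ such that every solution started in $\{\mathcal L_\lambda\le z\}$ stays there and reaches $\{\mathcal L_\lambda\le z-\tau\}$ by time $1$. For small $\eta$, iterates started in $\{\mathcal L_\lambda\le z\}$ therefore return to it after $\lceil1/\eta\rceil$ steps, and stay below $z+\lambda$ in between. By induction, $\mathcal L\le C\lambda$ and $\|\theta\|\le C$ at every step after time $t_2$. This gives parts 1 and 2 of Proposition 4.4.

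On this bounded set, one step multiplies $VV^\top-W^\top W$ by $(1-\eta\lambda)^2$ and adds a term of norm at most $C\eta^2$. Consequently,
$$
\|P_tV\|^2\le\|VV^\top-W^\top W\|\le C/m^2+C\eta/\lambda .
$$
For $\eta\le\lambda/m^2$, this gives part 3. ∎
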